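# A SMALL CHANGE OF THE PRIOR MAKES BAYES DENSITY ESTIMATORS CONSISTENT IN INFORMATION WHEREVER THE RELATIVE ENTROPY RATE IS FINITE

Claude

*Autonomous unpublished manuscript*

(Abbreviated title: Priors Consistent in Information)

## Summary

Fix a reference probability measure $\lambda$ on a standard Borel space. It is shown that for every prior $\nu_0$ on densities and every $0<\delta<1$ there is a prior $\nu\ge(1-\delta)\nu_0$ with the following property. For independent observations from any density of finite relative entropy with respect to $\lambda$, the relative entropy loss of the Bayes estimator tends to zero, with probability one and in expectation, and the posterior is consistent in $L^1$. No smoothness or testing condition is imposed, and there is no Cesàro averaging. For a suitable $\lambda$, these densities include all those at which $\nu_0$ is information dense. Under a support condition, $\nu$ may be taken equivalent to $\nu_0$; convergence in expectation then also uses a moment condition.

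The first result extends to priors on stationary processes that have conditional densities. As more of the past is observed, the Bayes estimator converges in information to the conditional density given the infinite past, at every stationary process of finite relative entropy rate. The proof uses Ky Fan's minimax inequality to turn martingale inequalities, which hold on average over a prior, into inequalities that hold at every process.

*AMS subject classifications.* Primary 62G20; secondary 62C10, 62G07, 62M20.

*Key words and phrases.* Predictive density, relative entropy, posterior consistency, stationary process, neutral measure, minimax inequality.

## 1. Introduction

Let $\lambda$ be a probability measure on a standard Borel space $\mathbf X$. Densities are taken with respect to $\lambda$ and its powers. Write $\|p-q\|$ for the $L^1$ distance and $D(p\|q)=\int p\log(p/q)\,d\lambda$ for the relative entropy. A prior $\nu$ on densities and a sample $X_1,\dots,X_n$ determine a posterior $\nu_n$. The Bayes estimator for relative entropy loss is the predictive density $\hat p_n=\int q\,\nu_n(dq)$.

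Barron (1988) studied these objects when the observations are independent with density $p$ and the prior is *information dense* at $p$:

**(A)** $\nu\{q:D(p\|q)<\varepsilon\}>0$ for every $\varepsilon>0$.

He obtained convergence of the risk $E\,D(p\|\hat p_n)$ to zero in the Cesàro sense. He also showed that (A) does not force the posterior into $L^1$ neighborhoods of $p$, and he supplied a smoothness condition on the prior that does. Barron (1987) had asked whether (A) implies that $D(p\|\hat p_n)$ itself tends to zero, in expectation or with probability one.

We show that all of these conclusions hold after an arbitrarily small change of the prior. The change does not depend on $p$.

**Theorem 1:** *Let $\nu_0$ be any prior on densities and let $0<\delta<1$. There is a prior $\nu\ge(1-\delta)\nu_0$ on densities for which the following hold whenever $X_1,X_2,\dots$ are independent with a density $p$ satisfying $\int p\log p\,d\lambda<\infty$.*

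*(a) $E\sup_{t\ge n}D(p\|\hat p_t)\to0$. In particular, $D(p\|\hat p_n)\to0$ with probability one and in expectation.*

*(b) $\int\|p-q\|\,\nu_n(dq)\to0$ with probability one.*

The reference measure is at our disposal. For a dominated family we may take $\lambda$ to be the prior mean distribution. If $\nu_0$ satisfies (A) at $p$, then by Jensen's inequality the relative entropy of $p$ with respect to this $\lambda$ is at most $\varepsilon-\log\nu_0\{D(p\|q)<\varepsilon\}$. So the theorem covers every density at which $\nu_0$ is information dense. Some restriction on $p$ is unavoidable, since no estimator is consistent in expected information at all distributions on the integers (Györfi, Páli and van der Meulen 1994).

In Theorem 1 the family of densities may be enlarged. If the support of the prior is large enough, it suffices to reweight.

**(R)** For every density $h$ that takes finitely many values, all positive, there is a $c>0$ such that $\nu_0\{q:\ q\ge c,\ \|q-h\|<\zeta\}>0$ for every $\zeta>0$.

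**Theorem 2:** *Suppose that $\nu_0$ satisfies (R), and let $0<\delta<1$. There is a prior $\nu\ge(1-\delta)\nu_0$, equivalent to $\nu_0$, such that at every $p$ as in Theorem 1, both $D(p\|\hat p_n)$ and $\int\|p-q\|\,\nu_n(dq)$ tend to zero with probability one. If also $\int\|q\|_\infty^n\,\nu_0(dq)<\infty$ for all $n$, then $\nu$ may be chosen so that conclusion (a) holds in full.*

Independence is not essential. Write $X_a^b=(X_a,\dots,X_b)$. Let $\mathcal S$ be the set of stationary laws $Q$ on $\mathbf X^{\mathbb Z}$ under which $X_0$ has a conditional density $q_\infty$ given $X_{-\infty}^{-1}$. Let $q_n$ be the conditional density of $X_0$ given $X_{-n}^{-1}$. The relative entropy rate of $P\in\mathcal S$ with respect to $\lambda$ is
$$\bar D(P)=E_P\log p_\infty(X_0).$$
For a prior $\nu$ on $\mathcal S$, let $\nu_n$ be the posterior given $X_{-n}^{-1}$, and let $\hat p_n=\int q_n\,\nu_n(dQ)$.

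**Theorem 3:** *Let $\nu_0$ be any prior on $\mathcal S$ and let $0<\delta<1$. There is a prior $\nu\ge(1-\delta)\nu_0$ on $\mathcal S$ for which the following hold at every $P\in\mathcal S$ with $\bar D(P)<\infty$.*

*(a) $E_P\sup_{t\ge n}D(p_\infty\|\hat p_t)\to0$.*

*(b) $\int\|p_\infty-q_n\|\,\nu_n(dQ)\to0$ with $P$ probability one.*

No mixing, Markov or continuity assumption is made. By stationarity, (a) implies that the relative entropy risk for predicting $X_{n+1}$ from $X_1^n$ tends to zero. In this forward direction, no estimator converges with probability one at all stationary ergodic processes, even binary ones (Bailey 1976).

The inequality $\nu\ge(1-\delta)\nu_0$ preserves the cumulative risk bounds of the original prior. If $M^N$ and $M_0^N$ are the two mixture laws of $N$ observations, then
$$\sum_{n<N}E_PD(p_n\|\hat p_n)=D(P^N\|M^N)\le D(P^N\|M_0^N)+\log\frac1{1-\delta}\tag{1}$$
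for every $P$ and $N$.

These are existence theorems. They give no practical algorithm and no rate at individual sample sizes. Whether reweighting suffices without (R), and whether (b) can be extended to infinite relative entropy, are left open.

Section 2 reviews earlier work. Section 3 provides preliminary estimators, and Section 4 contains the minimax argument. The prior is constructed in Section 5. Theorems 1 and 3 are proved together in Section 6, and Theorem 2 in Section 7. Counterexamples and examples follow in Sections 8 and 9.

## 2. History and Discussion

Doob (1949) proved consistency outside a null set of the prior, and Freedman (1965) showed that the exceptional set can be topologically large. Schwartz (1965) obtained consistency at a specified density from (A) and the existence of tests. Her method was developed by Barron (1988), Barron, Schervish and Wasserman (1999), and Ghosal, Ghosh and Ramamoorthi (1999). Walker (2004) used a summability condition instead. These conditions restrict the prior, and they give convergence in $L^1$ rather than in information.

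One may also keep the prior and change the procedure. Raising the likelihood to a power less than one gives $L^1$ consistency under (A) (Walker and Hjort 2001). Averaging the predictive densities over sample sizes makes the risk converge (Barron 1987). Barron, Györfi and van der Meulen (1992) constructed modified histograms that are consistent in information on the class of Theorem 1. For finite alphabets, Ryabko (2010) showed that a class of processes with a Cesàro consistent predictor has a Cesàro consistent Bayes mixture. Our theorems concern the ordinary Bayes rule at individual sample sizes, for a prior that retains almost all of an arbitrary given one.

Estimation of a conditional law from a growing past is a problem of Cover (1975). Ornstein (1978) solved it for binary processes. Algoet (1992) and Morvai, Yakowitz and Györfi (1996) obtained almost sure weak convergence on more general spaces. Morvai, Yakowitz and Algoet (1997) pointed out the enormous data requirements of these schemes and gave economical estimators that converge in the mean.

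At processes of finite relative entropy rate, Dębowski (2022) proved consistency in expected information for Cesàro means of universal predictive densities. His Theorem 7 also asserts almost sure $L^1$ convergence, but the argument given there establishes only convergence in the mean. We do not use that assertion.

The idea behind Section 4 is Levin's (1976) neutral measure, a measure under which every outcome looks random. Its existence follows from a fixed point theorem. Müller and Norets (2016) used a related argument to find priors whose credible sets have frequentist coverage. Neutral measures need not exist without compactness (Gács 2005). Here the densities do not form a compact set and the loss is unbounded.

We therefore use a sequence of compact problems, each responsible for one range of sample sizes. Each supplies a small new component of the prior. On its range, this component outweighs whatever part of the earlier prior still predicts badly. Its own errors are bounded by increments of the relative entropy rate of the quantized true process, and these increments have a finite sum.

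## 3. Preliminary Estimators

The two settings are treated together. In the *stationary case*, a process is a member of $\mathcal S$. In the *independent case*, a process is an i.i.d. member of $\mathcal S$, identified with its coordinate density. In both cases the data are $X_{-t}^{-1}$. For Theorems 1 and 2 this is only a relabeling, since the posterior is symmetric in the observations.

Let $\Lambda=\lambda^{\mathbb Z}$. The finite dimensional laws of a process are absolutely continuous with respect to those of $\Lambda$. Thus a statement about finitely many coordinates that holds $\Lambda$-almost surely holds under every process. Densities may be chosen jointly measurable in the process and the data, because the sigma-fields are countably generated.

For a process or a mixture $Q$, possibly of total mass less than one, $q(X_a^b)$ denotes the joint density, and $q_t=q(X_{-t}^0)/q(X_{-t}^{-1})$. Inside $\|\cdot\|$ and $D$, a conditional density is a function of $X_0$ with the past held fixed. Elsewhere it is a random variable.

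Choose refining finite partitions $T_1,T_2,\dots$ that generate the Borel sets. After deleting a null set, we may assume that all cells have positive measure. Let $\mathcal G_{t,k}$ be generated by the $T_k$-cells of $X_{-t},\dots,X_0$.

For $P\in\mathcal S$, let $\tilde P$ give the past its law under $P$ and draw $X_0$ independently from $\lambda$. Then $p_\infty=dP/d\tilde P$ on $\sigma(X_{-\infty}^0)$. Let $p_t^{[k]}$ be the corresponding density on $\mathcal G_{t,k}$, and put
$$I_{t,k}(P)=E_P\log p_t^{[k]}=\max_f E_P\log f,$$
where $f$ ranges over the $\mathcal G_{t,k}$-measurable conditional densities. This quantity is convex in $P$, is nondecreasing in $t$ and $k$, and lies in $[0,\bar D(P)]$.

Call an event $B$ *$\eta$-negligible* if $P(B)\le\eta(1+\bar D(P))$ for all $P\in\mathcal S$. For $B\in\sigma(X_{-n}^0)$, the data processing inequality and the chain rule give
$$P(B)\log\frac1{\Lambda(B)}\le(n+1)\bar D(P)+\log2.$$
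Consequently,
$$\Lambda(B)\le e^{-(n+1)/\eta}\quad\text{implies that }B\text{ is }\eta\text{-negligible.}\tag{2}$$

The estimators in the next lemma are used only in the construction. They come from the averaging device of Barron (1987).

**Lemma 4:** *Let $\sigma$ be a measure on $\mathcal S$ of mass at most one, let $k\ge1$, and let $0<\eta<1$. There are an $n\ge k$ and a strictly positive $\mathcal G_{n,n}$-measurable conditional density $a$ such that*
$$E_P\log a\ge I_{k,k}(P)-\eta\ \text{ for all }P\in\mathcal S,\qquad \int E_Q\|q_\infty-a\|\,\sigma(dQ)\le\eta.$$

**Proof:** Let $\bar q$ be the $T_k$-histogram of $q_\infty$ in the variable $X_0$. Increasing $k$ only strengthens the claim. So, by martingale convergence, we may assume that
$$\int E_Q\|q_\infty-\bar q\|\,d\sigma\le\eta/2.$$

For $\ell\ge k$, let $\mathcal H_\ell$ consist of the conditional densities that depend only on the $T_k$-cell of $X_0$ and the $T_\ell$-cells of $X_{-\ell}^{-1}$. Put $h_\ell(Q)=\max_{f\in\mathcal H_\ell}E_Q\log f$. Then $h_\ell\ge I_{k,k}$, and $h_\ell(Q)$ increases to $h(Q)=E_Q\log\bar q$. These quantities are nonnegative and bounded by a constant that depends only on $T_k$. With $\eta'=\eta^2/16$, fix $\ell$ such that $\int(h-h_\ell)\,d\sigma\le\eta'$.

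By compactness, there is a finite set $\mathcal F\subset\mathcal H_\ell$ of strictly positive functions such that every member of $\mathcal H_\ell$ is at most $e^{\eta'/2}f$ for some $f\in\mathcal F$. Define
$$u(x_1^n)=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\ \prod_{\ell<i\le n}f(x_i\mid x_{i-\ell}^{i-1}),\qquad a=\frac1n\sum_{t<n}\frac{u(X_{-t}^0)}{u(X_{-t}^{-1})}.$$
Jensen's inequality and stationarity give
$$E_P\log a\ge\frac1nE_P\log u(X_1^n)\ge\Big(1-\frac\ell n\Big)\Big(h_\ell(P)-\frac{\eta'}2\Big)-\frac{\log|\mathcal F|}n.$$
For a sufficiently large $n\ge\ell$, not depending on $P$, the right side is at least $h_\ell(P)-\eta'$. This proves the first assertion.

Since $a$ is a $T_k$-histogram in $X_0$, we have $E_QD(\bar q\|a)=h(Q)-E_Q\log a$. Its integral with respect to $\sigma$ is at most $2\eta'$. Pinsker's inequality then gives $\int E_Q\|\bar q-a\|\,d\sigma\le\sqrt{4\eta'}=\eta/2$, and the second assertion follows. ∎

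## 4. Neutral Priors

A stationary law has *resolution $k$* if, given the sequence of $T_k$-cells, its coordinates are drawn independently from $\lambda$ conditioned on those cells. Such a law is determined by the law of its cells.

We first record an inequality that holds when the data follow the Bayesian's own mixture. It is of the same kind as the maximal inequality in Barron (1985).

**Lemma 5:** *Let $R$ be a stationary law of resolution $k$ with strictly positive densities. Let $a$ be a strictly positive $\mathcal G_{n,k}$-measurable conditional density. For $N\ge n$,*
$$E_R\max_{n\le t\le N}\big(\log^+(a/r_t)\big)^3\le18\,\big(I_{N,k}(R)-E_R\log a\big).$$

**Proof:** Let $\Delta=I_{N,k}(R)-E_R\log a=E_R\log(r_N/a)$. The likelihood ratios $\xi_t=a/r_t$, $t\ge n$, form a martingale of mean one with respect to $\mathcal G_{t,k}$. Hence $-\log\xi_t$ is a submartingale.

Fix $z>0$. Let $\tau$ be the first $t\in[n,N]$ with $\xi_t\ge e^z$, or $N$ if there is none. Then $E_R(\xi_\tau-1-\log\xi_\tau)\le\Delta$, and the integrand is nonnegative. Therefore
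$$R\Big\{\max_{n\le t\le N}\log\xi_t\ge z\Big\}\le\frac\Delta{e^z-1-z}.$$
Comparison of power series shows that $e^z-1-z\ge\frac12z^2e^{z/3}$. Thus
$$\int_0^\infty\frac{3z^2}{e^z-1-z}\,dz\le18,\tag{3}$$
and integration of the tail bound proves the lemma. ∎

We use the following theorem of Fan (1972). *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose that $\phi(x,y)$ is lower semicontinuous in $x\in K$ and quasiconcave in $y\in K$, and that $\phi(x,x)\le0$ for all $x$. Then some $x$ satisfies $\phi(x,y)\le0$ for all $y$.* The value $+\infty$ may be allowed, as is seen by replacing $\phi$ with $\arctan\phi$.

Fix integers $n\le N$ and $k$, and a conditional density $a$ as in Lemma 5. Fix also $\eta>0$ and a $\mathcal G_{N,k}$-measurable function $\beta\ge0$ with $E_\Lambda\beta\le\eta$. Put $\beta_t=E_\Lambda(\beta\mid\mathcal G_{t,k})$. For a prior $\mu$ with mixture $R=\int Q\,\mu(dQ)$, define
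$$V=\max_{0\le t\le N}\log^+\frac1{r_t},\qquad Y=\sup_{t\ge n}\log^+\frac a{r_t},$$
$$Z=\max_{0\le t\le N}\log\Big(1+\frac{\beta_t}{r(X_{-t}^0)}\Big),\qquad U=\sup_{t\ge n}\int\|q_t-a\|\,\mu(dQ\mid X_{-t}^{-1}).$$

**Lemma 6:** *In either case there is a prior $\mu$ on processes of resolution $k$ with the following properties. Its mixture densities are strictly positive, $r(X_{-t}^0)\ge1/2$ for $t\le N$, and for every process $P$,*
$$E_P(\eta V^3+Y^3+Z^3+U^2)\le18\eta\,\big(2+I_{N,k}(P)\big)+26\,\big(I_{N,k}(P)-E_P\log a-E_\Lambda\log a\big).\tag{4}$$

**Proof:** We define a compact convex set $K$, with the weak topology, and a convex function $J$ on $K$.

In the stationary case, $K$ consists of the stationary laws $R\ge\Lambda/2$ of resolution $k$, regarded as laws on $T_k^{\mathbb Z}$. The prior associated with $R$ is the point mass at $R$, and $J=I_{N,k}(R)$. For the moment, restrict the suprema in $Y$ and $U$ to $t\le N$.

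In the independent case, $K$ consists of the priors $\mu$ on the simplex of $T_k$-histograms that give mass at least $1/2$ to the constant density. Here $J=\int D(q\|1)\,\mu(dq)$. By convexity, $I_{t,k}(R)\le J$ for every $t$.

For $x\in K$, let $E_x$ denote expectation under its mixture, and put
$$\Phi_x=\eta V^3+Y^3+Z^3+U^2,\qquad \Psi(x)=18\eta(1+J(x))+26\,(J(x)-E_x\log a).$$
We claim that $E_x\Phi_x\le\Psi(x)$.

Lemma 5 gives $E_xY^3\le18(J-E_x\log a)$, with monotone convergence in the independent case. Applied with the constant density in place of $a$, it gives $E_xV^3\le18J$.

The ratios $\beta_t/r(X_{-t}^0)$ form a nonnegative $R$-martingale of mean at most $\eta$. So $R\{Z\ge z\}\le\eta/(e^z-1)$, and (3) gives $E_xZ^3\le18\eta$.

In the stationary case, $U$ is the maximum of the submartingale $\|r_t-a\|$. In the independent case, it is the supremum of the martingale of posterior means of $\|q-a\|$. In both cases, Doob's $L^2$ inequality and Pinsker's inequality give $E_xU^2\le8(J-E_x\log a)$. Adding the four bounds proves the claim.

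Now let $\phi(x,y)=E_y\Phi_x-\Psi(y)$. It is concave in $y$. For each $t$, the expressions inside the maxima and suprema depend on finitely many cells. They are continuous in $x$, because all joint densities of the mixture are at least $1/2$. By monotone convergence, $\phi$ is lower semicontinuous in $x$. Fan's theorem provides an $x$ with $E_y\Phi_x\le\Psi(y)$ for all $y\in K$.

Given a process $P$, let $P'$ be the process of resolution $k$ with the same law of cells. Take $y$ to be the equal mixture of $P'$ and $\Lambda$. Since $\Phi_x$ is nonnegative and depends only on the cells,
$$E_P\Phi_x\le2E_y\Phi_x\le2\Psi(y).$$
Also $2J(y)\le I_{N,k}(P)$, so (4) follows.

Finally, in the stationary case, replace $R$ by the stationary Markov law of order $N$ with the same distribution of $N+1$ consecutive coordinates. Nothing changes for $t\le N$, and $r_t=r_N$ for $t\ge N$. The restriction on the suprema can therefore be removed. ∎

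## 5. Construction of the Prior

We begin by bounding the predictive densities away from zero. Draw $Q$ from $\nu_0$ and a number $v$ uniformly from $[0,1]$. Replace each coordinate of $Q$, independently with probability $v$, by a fresh draw from $\lambda$. The result is again a process. Let $\nu_*$ be its distribution, and put
$$\sigma_0=(1-\delta)\nu_0+\tfrac\delta2\,\nu_*.$$

If $m_0$ denotes the mixture densities of $\nu_0$, then those of $\nu_*$ are
$$g(x_1^t)=\sum_{A\subset\{1,\dots,t\}}\frac{|A|!\,(t-|A|)!}{(t+1)!}\,m_0\big((x_i)_{i\notin A}\big).$$
The terms with $A$ empty and $A$ full show that $(t+1)g(x_1^t)\ge\max\{1,m_0(x_1^t)\}$. The terms of $g(x_1^{t+1})$ with $t+1\in A$ show that $g(x_1^{t+1})\ge g(x_1^t)/(t+2)$. Hence the mixture density $s^{(0)}$ of $\sigma_0$ satisfies
$$s^{(0)}(X_{-t}^{-1})\ge\gamma_t,\qquad s^{(0)}_t\ge\gamma_t,\qquad\text{where }\gamma_t=\frac\delta{2(t+1)(t+2)}.\tag{5}$$

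Next we define weights $\varepsilon_j$, conditional densities $a_j$, priors $\mu_j$, and integers
$$0=n_0<k_{-1}\le n_1<k_0\le n_2<k_1\le n_3<\cdots.$$
Start with $a_0=1$ and $k_{-1}=1$, and set $k_0=n_1+1$ as soon as $n_1$ is known. For $j\ge1$ write
$$\sigma_j=\sigma_0+\sum_{1\le i\le j-2}\varepsilon_i\mu_i.$$
Let $s^{(j)}$ and $r^{(j)}$ denote the mixture densities of $\sigma_j$ and $\mu_j$.

At stage $j$ we carry out steps 1 and 2 below for index $j$. If $j\ge2$, we then carry out step 3 for index $j-1$. In this order, every choice uses only objects that are already defined.

**Step 1: the weight.** Choose $0<\varepsilon_j\le\delta2^{-j-1}$ so small that, whatever $\mu_j$ turns out to be, the event
$$B_j=\big\{\varepsilon_jr^{(j)}(X_{-t}^{-1})>2^{-j}\gamma_{n_{j-1}}\text{ for some }t\le n_{j-1}\big\}$$
is $4^{-j}$-negligible. This is possible by (2), because Markov's inequality gives $\Lambda(B_j)\le(n_{j-1}+1)2^j\varepsilon_j/\gamma_{n_{j-1}}$.

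**Step 2: the preliminary estimator.** Apply Lemma 4 with $\sigma=\sigma_j$, $k=k_{j-2}$ and $\eta=2^{-j}\varepsilon_j$. Call the results $n_j$ and $a_j$.

**Step 3: the new component.** For $n_j\le t\le n_{j+1}$, put
$$\alpha_{j,t}=\int\big|q(X_{-t}^0)-a_j\,q(X_{-t}^{-1})\big|\,\sigma_j(dQ).$$
By Jensen's inequality,
$$\alpha_{j,t}\le E_\Lambda(\alpha_{j,n_{j+1}}\mid X_{-t}^0),\qquad E_\Lambda\alpha_{j,n_{j+1}}\le\int E_Q\|q_\infty-a_j\|\,d\sigma_j\le2^{-j}\varepsilon_j.\tag{6}$$

Choose a constant $c_j\ge1$ such that $s^{(j)}_t\ge e^{-c_j}$ for $t\le n_{j+1}$. It exists by (5), since the earlier components have strictly positive densities with finitely many values.

For $k>n_{j+1}$, let $\beta=\varepsilon_j^{-1}E_\Lambda(\alpha_{j,n_{j+1}}\mid\mathcal G_{n_{j+1},k})$, and define $\beta_t$ as in Section 4. Consider the event
$$C_j=\big\{\alpha_{j,t}/\varepsilon_j>\beta_t+2^{-j-1}\text{ for some }n_j\le t\le n_{j+1}\big\}.$$
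By (6) and martingale convergence, $\Lambda(C_j)\to0$ as $k\to\infty$. Choose $k=k_j$ so that $C_j$ is $(4^{-j}/c_j)$-negligible.

Apply Lemma 6 with this $k$ and $\beta$, and with
$$n=n_{j-1},\qquad N=n_{j+1},\qquad a=a_{j-1},\qquad\eta=2^{-j}.$$
Call the resulting prior $\mu_j$, and the associated variables $V_j,Y_j,Z_j,U_j$. This finishes the recursion.

For later use, put
$$W_j=\max_{n_j\le t\le n_{j+1}}\frac{\alpha_{j,t}}{\varepsilon_jr^{(j)}(X_{-t}^0)}.$$
Since $r^{(j)}(X_{-t}^0)\ge1/2$ in this range,
$$\log(1+W_j)\le Z_j+2^{-j}\quad\text{outside }C_j.\tag{7}$$

The measure $\sigma_0+\sum_j\varepsilon_j\mu_j$ has mass at most one. Let $\nu$ be its normalization, so that $\nu\ge(1-\delta)\nu_0$. Normalization affects neither the posterior nor the estimator, so we let $m$ denote the mixture densities of the unnormalized measure.

## 6. Consistency of Estimators and Posterior Probabilities

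Fix a process $P$ with $\bar D(P)<\infty$. Expectations and almost sure statements refer to $P$, and $E^-$ denotes conditional expectation given $X_{-\infty}^{-1}$. Note that $E\log^+p_\infty\le\bar D(P)+1$. Define $L_j=\log^+(p_\infty/a_j)$ and
$$H_j=L_{j-1}+L_j+Y_j+Z_j+2^{-j}+1_{B_j\cup C_j}(\log^+p_\infty+V_j)+c_j1_{C_j}.$$

**Lemma 7:** *With probability one, only finitely many of the events $B_j$ and $C_j$ occur, and $H_j$, $U_j$ and $W_j$ tend to zero. Moreover, $E\sup_jH_j<\infty$.*

**Proof:** Put $e_0=0$ and $e_j=I_{k_{j-2},k_{j-2}}(P)$ for $j\ge1$. This sequence is nondecreasing and bounded by $\bar D(P)$. By construction,
$$E\log a_j\ge e_j-2^{-j},\qquad E_\Lambda\log a_j\ge-2^{-j},\qquad I_{n_{j+1},k_j}(P)\le e_{j+2}.\tag{8}$$
For $\mu_j$, the right side of (4) is therefore at most
$$18\cdot2^{-j}(2+\bar D(P))+26\,(e_{j+2}-e_{j-1}+2^{2-j}).$$
The differences telescope, so
$$\sum_jE\big(2^{-j}V_j^3+Y_j^3+Z_j^3+U_j^2\big)<\infty.\tag{9}$$
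Thus $Y_j$, $Z_j$ and $U_j$ tend to zero almost surely and have integrable suprema.

We have $P(B_j\cup C_j)=O(4^{-j})$, so the Borel–Cantelli lemma applies to these events. By (7), it follows that $W_j\to0$. Also $\sum_jc_jP(C_j)<\infty$. By Hölder's inequality and (9),
$$E\big(1_{B_j\cup C_j}V_j\big)=O\big(4^{-2j/3}\,2^{j/3}\big)=O(2^{-j}).$$
Hence the last two terms of $H_j$ vanish eventually and have an integrable supremum.

It remains to treat $L_j$. Let $\rho_j=p_{n_{j+1}}^{[k_j]}$ and $\xi_j=\log(\rho_j/a_j)$, so that
$$L_j\le\log^+(p_\infty/\rho_j)+\xi_j^+.$$
The sigma-fields $\mathcal G_{n_{j+1},k_j}$ increase to $\sigma(X_{-\infty}^0)$, so $\rho_j\to p_\infty$ almost surely. The sequence $1/\rho_j$ is a nonnegative $P$-supermartingale of mean at most one, whence $P\{\sup_j\log(1/\rho_j)>z\}\le e^{-z}$. The first term therefore tends to zero and has an integrable supremum.

For the second term, let $\varphi(z)=z-1+e^{-z}\ge0$. Since $Ee^{-\xi_j}\le1$, it follows from (8) that
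$$E\varphi(\xi_j)\le E\xi_j\le e_{j+2}-e_j+2^{-j},$$
which is summable. Hence $\xi_j\to0$ almost surely, and $\sup_j\xi_j^+\le1+\sum_j\varphi(\xi_j)$ is integrable. ∎

**Proof of Theorems 1 and 3, part (a):** Let $j\ge2$ and $n_j\le t\le n_{j+1}$. Divide the unnormalized prior into the groups
$$\sigma_j+\varepsilon_j\mu_j,\qquad\varepsilon_{j-1}\mu_{j-1},\qquad\varepsilon_{j+1}\mu_{j+1},\qquad\varepsilon_i\mu_i\quad(i\ge j+2).$$
The estimator $\hat p_t$ is the average of their predictive densities, weighted by their posterior probabilities. We bound $\log(p_\infty/f)$ for the predictive density $f$ of each group.

For the first group, the definition of $W_j$ gives
$$a_j\,s^{(j)}(X_{-t}^{-1})\le s^{(j)}(X_{-t}^0)+W_j\,\varepsilon_jr^{(j)}(X_{-t}^0).$$
Add the identity $r_t^{(j)}\varepsilon_jr^{(j)}(X_{-t}^{-1})=\varepsilon_jr^{(j)}(X_{-t}^0)$ to obtain
$$f\ge\frac{\min\{a_j,\,r^{(j)}_t\}}{1+W_j}.$$
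Outside $C_j$, this and (7) show that
$$\log(p_\infty/f)\le L_j+L_{j-1}+Y_j+Z_j+2^{-j}.$$
On $C_j$, use $f\ge\min\{s^{(j)}_t,r^{(j)}_t\}$, which gives $\log(p_\infty/f)\le\log^+p_\infty+c_j+V_j$. In either case the bound is at most $H_j$.

For the groups with $i=j\pm1$, we have $t\ge n_{i-1}$. So $\log(p_\infty/r_t^{(i)})\le L_{i-1}+Y_i\le H_i$.

For $i\ge j+2$, we have $t\le n_{i-1}$. If $B_i$ occurs, then $\log(p_\infty/r_t^{(i)})\le\log^+p_\infty+V_i\le H_i$. If it does not, then by (5) the group has posterior probability at most $2^{-i}$, and we discard it. The discarded groups have total posterior probability at most $2^{-j-1}$.

Combining these bounds gives
$$\log\frac{p_\infty}{\hat p_t}\le2^{-j}+\sup_{i\ge j-1}H_i.\tag{10}$$
Since $D(p_\infty\|\hat p_t)=E^-\log(p_\infty/\hat p_t)$, it follows that
$$E\sup_{t\ge n_j}D(p_\infty\|\hat p_t)\le2^{-j}+E\sup_{i\ge j-1}H_i.$$
The right side tends to zero by Lemma 7 and dominated convergence. ∎

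**Proof of Theorems 1 and 3, part (b):** For any conditional density $f$,
$$\|p_\infty-f\|=2E^-(1-f/p_\infty)^+.\tag{11}$$
In particular, $\|p_\infty-a_j\|\le2E^-L_j$, which tends to zero almost surely by Lemma 7.

Let $n_j\le t\le n_{j+1}$, and split $\int\|p_\infty-q_t\|\,d\nu_t$ according to the components of the prior. For all large $j$, the components with $i\ge j+2$ contribute at most $2^{-j}$ in total. Each component with $|i-j|\le1$ contributes at most $U_i+\|p_\infty-a_{i-1}\|$, which tends to zero.

By (11), the contribution of $\sigma_j$ is $2E^-G_t$, where
$$G_t=\int\Big(1-\frac{q_t}{p_\infty}\Big)^+\frac{q(X_{-t}^{-1})}{m(X_{-t}^{-1})}\,\sigma_j(dQ)\le1.$$
Now $(1-q_t/p_\infty)^+\le L_j+|q_t-a_j|/p_\infty$, and $\alpha_{j,t}\le W_j\,m(X_{-t}^0)$. Therefore
$$G_t\le L_j+W_j\,\hat p_t/p_\infty.$$
Since $E^-(\hat p_t/p_\infty)\le1$, for every $\zeta>0$ we have
$$E^-G_t\le2\zeta+P\Big\{\sup_{i\ge j}\max(L_i,W_i)>\zeta\ \Big|\ X_{-\infty}^{-1}\Big\}.$$
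The conditional probability decreases to zero almost surely as $j\to\infty$. Let $\zeta$ tend to zero along a sequence. ∎

## 7. Equivalent Priors

**Proof of Theorem 2:** We repeat the construction in the independent case, with two changes.

*The initial measure.* Take $\sigma_0=(1-\delta)\nu_0$. Condition (R), applied to $h=1$, gives the first inequality in (5) for some positive nonincreasing constants $\gamma_t\le1$. The second inequality in (5) was used only to define $c_j$.

To replace it, put $s_j^*=\max_{t\le n_{j+1}}s^{(j)}(X_{-t}^{-1})$. By Markov's inequality and (2), choose $K_j\ge1$ so that $\{s_j^*>K_j\}$ is $4^{-j}$-negligible. Define
$$c_j=1+\log\frac{K_j}{\gamma_{n_{j+1}+1}},\qquad \Gamma_j=1_{\{s_j^*>K_j\}}\log s_j^*.$$
Then $s_t^{(j)}\ge\exp(-c_j-\Gamma_j)$ for $t\le n_{j+1}$. The variable $\Gamma_j$ depends only on the past, and almost surely it vanishes for all large $j$.

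*The components.* In step 2, use half the stated tolerance. Immediately after $n_{j+2}$ and $a_{j+2}$ are chosen, we replace $\mu_j$ by a prior $\mu_j'$ that has a bounded density with respect to $\nu_0$. Up to that moment, $\mu_j$ has entered the construction only through the choice of $a_{j+2}$ and $n_{j+2}$.

For $t\le n_{j+2}$, consider the three quantities
$$\log r^{(j)}(X_{-t}^0),\qquad\log r^{(j)}(X_{-t}^{-1}),\qquad\int\|q-a_{j-1}\|\,\mu_j(dq\mid X_{-t}^{-1}).\tag{12}$$
First approximate $\mu_j$ weakly by a prior on finitely many strictly positive histograms, so closely that each quantity in (12) changes by at most $2^{-j-1}$ everywhere. Let $c\le1$ be a constant that serves in (R) for all of these histograms. Then replace each histogram $h$ by $\nu_0$ conditioned on $\{q\ge c,\ \|q-h\|<\zeta\}$. This defines $\mu_j'$.

For every $\zeta$, the predictive densities of $\mu_j'$ are at least $c$. The $t$-fold products of $q$ and $h$ differ by at most $t\zeta$ in $L^1$. Hence the further change in (12) tends to zero in $\Lambda$ probability as $\zeta\to0$.

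Put $c_j'=c_j+\log(1/c)$. By (2), we may choose $\zeta$ so that the total change in each quantity in (12) is at most $2^{-j}$ outside a $(4^{-j}/c_j')$-negligible event $C_j'$. The function $q\mapsto E_Q\|q-a_{j+2}\|$ is bounded and continuous in $L^1$. So, if both approximations are close enough, (6) remains valid for index $j+2$.

The resulting prior is equivalent to $\nu_0$. In Section 6, the component $\mu_i$ is treated separately only at times $t\le n_{i+2}$; at later times it is part of $\sigma_j$. Outside $C_i'$, the replacement changes $\log r_t^{(i)}$ by at most $2^{1-i}$. It changes $\log(1+W_i)$ and the posterior mean in (12) by at most $2^{-i}$. On $C_i'$, we use the lower bound $c$ for the predictive density.

Consequently (10) holds with $\Gamma_j$ added to its right side, and with $H_i$ increased by
$$2^{2-i}+1_{C_i'}(\log^+p_\infty+c_i').$$
These additions to $H_i$ tend to zero almost surely and have an integrable supremum. Since $E^-\Gamma_j=\Gamma_j$, applying $E^-$ shows that $D(p\|\hat p_t)\to0$ almost surely. The proof of (b) also applies, since only finitely many $C_i'$ occur.

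Finally, suppose that the moment condition holds. Each $\sigma_j$ is at most a constant multiple of $\nu_0$, so $s_j^*$ is bounded. We may then choose $K_j$ so that $\Gamma_j=0$, and all of (a) follows. ∎

## 8. Counterexamples

The posterior convergence in Theorem 1 need not be exponential, and in general no rate can be guaranteed. The example uses oscillating densities of the kind introduced by Barron (1988, Section 7).

**Proposition 8:** *Let $\lambda$ be uniform on $[0,1]$, let $p=1$, and let $\tau_n>0$ decrease to zero. There is a prior $\nu_0$, information dense at $p$, such that for every prior $\nu\ge\nu_0/2$,*
$$P\big\{\nu_n\{q:\|p-q\|\ge1\}\ge\tau_n\big\}\to1.$$

**Proof:** Divide $[0,1]$ into $2^l$ equal intervals. Independently in each interval, choose one half by a fair coin. Let $q=2$ on the chosen halves and $q=0$ elsewhere, and let $\pi_l$ be the distribution of $q$. Every such density has $\|p-q\|=1$.

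Choose weights $w_l\ge0$ with sum $1/2$ such that $\sum_{l:\,2^l\ge n^3}w_l\ge\sqrt{\tau_n}$ for all large $n$. Let $\nu_0=\nu'/2+\sum_lw_l\pi_l$, where $\nu'$ is any prior that is information dense at $p$.

With probability at least $1-1/n$, the observations lie in distinct intervals for every $l$ with $2^l\ge n^3$. On that event, the mixture density of each such $\pi_l$ equals one. With probability at least $1-2\sqrt{\tau_n}$, the mixture density of $\nu$ is at most $1/(2\sqrt{\tau_n})$. Bayes' rule now gives the result. ∎

**Remark:** Take $\tau_n=1/n$ and apply Theorem 1 with $\delta\le1/2$. The posterior is then consistent, although by Barron (1988, Proposition 1) no decomposition into a testable set and a set of exponentially small prior mass is available. So Theorem 1 cannot be obtained by verifying those conditions.

The estimator in Theorem 3 can also fail if the prior is left unchanged. Let $P$ be fair coin tossing, and let $\nu'$ be the uniform prior on the bias of a coin. Let $Q_N$ repeat a block of $N$ fair bits periodically. The prior
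$$\nu_0=\tfrac12\nu'+\sum_{i\ge1}2^{-i-1}\delta_{Q_{N_i}}$$
is information dense at $P$.

At sample size $N_i$, the likelihood of $Q_{N_l}$ relative to $P$ is one for all $l\ge i$. If the $N_i$ grow rapidly enough, then with probability tending to one this likelihood is zero for all $l<i$, and that of $\nu'$ is below $2^{-i}$. Hence $Q_{N_i}$ has posterior probability at least $1/4$. It predicts a repetition with certainty, while the other surviving components predict a nearly fair bit. Thus $\|p-\hat p_{N_i}\|\ge1/5$ with probability tending to one.

## 9. Examples

**Example 1:** Let $q=e^G/\int e^G$ on $[0,1]$, where $G$ is a continuous Gaussian process whose support is all of $C[0,1]$ up to additive constants. The Wiener prior of Barron (1988) is of this kind.

Given $h$ as in (R), approximate $\log h$ in measure by continuous functions with the same bounds. Small uniform neighborhoods of these functions verify (R). The moment condition follows from $q\le\exp(2\sup|G|)$ and the Gaussian tail of the supremum.

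Condition (R) persists when such a prior is mixed with any other prior, however irregular. The almost sure conclusions of Theorem 2 therefore apply to all of these mixtures.

**Example 2:** Let $\nu_0$ give positive weights to countably many densities $q_1,q_2,\dots$, and take $\lambda$ to be the prior mean. Theorem 1 applies at every $p$ with $D(p\|q_k)<\infty$ for some $k$. No summability of a root of the weights is needed. In particular, $\nu_0$ may be the prior based on program lengths, to which Theorem 15 of Barron (1988) does not apply.

**Example 3:** On the real line, let $\lambda$ be the Cauchy distribution. Suppose that $P$ is stationary, that $E\log(1+|X_0|)<\infty$, and that $X_0$ has a conditional Lebesgue density $f$ given the past with $E\log^+f(X_0)<\infty$. Then $\bar D(P)<\infty$.

This includes all nondeterministic stationary Gaussian processes. It also includes every stationary solution of $X_t=F(X_{-\infty}^{t-1})+\xi_t$ with a logarithmic moment, where $F$ is measurable and the innovation is independent of the past and has a bounded density. A single prior from Theorem 3 is consistent in information at all of them.

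**Example 4:** Let $f_0,f_1,\dots$ be any conditional density estimators, not necessarily Bayesian, where $f_t$ uses $t$ observations. Their successive products define densities $f(x_1^N)$. Concatenate independent blocks with density $f(x_1^N)$ and shift by a uniform random phase. Give the resulting member of $\mathcal S$ prior mass $1/(N(N+1))$. Then $m_0(x_1^N)\ge f(x_1^N)/(N+1)^3$ for all $N$.

Apply Theorem 3 with $\delta=1/2$, and let $\bar p_N=N^{-1}\sum_{t<N}\hat p_t$. If $\bar D(P)<\infty$, each $\hat p_t$ has finite risk by (5) and the chain rule. By convexity, $D(p_\infty\|\bar p_N)\to0$ with probability one. At the same time, for every $N$,
$$E\,D(p_\infty\|\bar p_N)\le\frac1N\sum_{t<N}E\,D(p_\infty\|f_t)+\frac{3\log(N+1)+\log2}N,$$
where $f_t$ is applied to $X_{-t}^{-1}$. Thus almost sure consistency at all processes of finite relative entropy rate is compatible with the Cesàro risk of any given method, up to a term of order $(\log N)/N$.
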